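# A Characterization of Retraction-Based and Hidden Convexity on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which constrained problems on a manifold become strongly convex for a suitable retraction. For a weakly convex objective on a compact connected regular domain, this happens if and only if it happens for a suitable Riemannian metric, and if and only if one global smooth change of variables turns the problem into a strongly convex program in $\mathbb R^n$. These properties hold exactly when there is a single stationary point and it satisfies a second-order condition with matrix-valued Lagrange multipliers. The proof rests on a local-to-global principle that needs no nondegeneracy. As an application, we treat smooth nonlinear programs, where the condition is a linear matrix inequality. It reduces to the classical strong second-order condition when the active gradients are independent, and it is strictly stronger in general.

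## 1 Introduction

In this paper, we ask for which problems $\min_{x\in C}f(x)$ a retraction can be chosen so that both $C$ and $f$ are convex. The question comes from the work of Xu and Wu [22], who introduced retraction-specific convex sets in order to go beyond geodesic convexity. One can ask the same with a Riemannian metric, or a global system of coordinates, in place of the retraction. The last version is the problem of recognizing hidden convexity.

In Section 2, we characterize the feasible sets that are convex for some retraction. In Section 3, we show that the three questions have the same answer in the strongly convex case, and we find that answer (Theorem 3.5). In Section 4, we turn it into a semidefinite test for nonlinear programs.

**Related Work and Our Contributions.** Programs that become convex after a change of variables motivated the theory of invexity [3, 8, 9]. Invexity, in the form given by Martin [13], characterizes the programs whose Karush–Kuhn–Tucker (KKT) points are global minimizers, but it does not produce a change of variables. Fatkhullin, He and Hu [4] prove global rates for projected subgradient methods on weakly convex problems, assuming that a convexifying map exists. To our knowledge, no necessary and sufficient condition for such a map was known for constrained or nonsmooth problems. We give one for smooth maps and strong convexity.

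The closest results concern smooth functions without constraints. Boumal, Criscitiello and Rebjock [2] show that a smooth Polyak–Łojasiewicz function with one critical point is a convex quadratic in global coordinates. They also describe the case of many minimizers, and Sontag [18] extends their work. Related results appear in [7, 14, 21]. We borrow the standard idea, used in [2, 7], of spreading a local chart by a flow. The Morse lemma, which supplies the local chart in [2], is unavailable at a corner of $C$ or a kink of $f$. There we find an obstruction that smooth unconstrained problems do not have.

A quadratic shear locally convexifies a full-dimensional set of positive reach with Lipschitz boundary [6, 12]. Proposition 2.3 assembles these shears into one retraction. Convexity of functions along retraction curves was introduced in [10].

Our second-order condition extends those of Robinson [15] and Kojima [11]. Its primal form contains a free quadratic term, as does Craven's second-order condition for invexity at a point [3]. The role of simplices in Corollary 4.3 mirrors a known fact about matrix convex sets [5].

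## 2 Retraction-Specific Convex Sets and Regular Domains

Throughout, $M$ is a Riemannian manifold of dimension $n\ge1$ without boundary, and smooth means $C^\infty$. A *chart* is a diffeomorphism from an open subset of $\mathbb R^n$ onto an open subset of $M$. A *retraction* is a map $R:TM\to M$ whose restrictions $R_x$ satisfy $R_x(0_x)=x$ and $dR_x|_{0_x}=\mathrm{id}$.

**Definition 2.1** [22, Definition 2.3]**.** A closed set $C\subset M$ is *$R$-convex* if there are closed convex sets $C_x\subset T_xM$, for $x\in C$, with the following properties.

1. $0_x\in C_x$ and $R_x(C_x)\subset C$. Also, $R_x$ maps an open neighborhood of $0_x$ in $C_x$ homeomorphically onto an open neighborhood of $x$ in $C$.
2. The nearest point of $C_x$ to $v$ depends continuously on $(x,v)\in TM|_C$.

A function is *weakly convex* if, locally in charts, it becomes convex after adding a multiple of $|\cdot|^2$. This does not depend on the chart [16, Theorem 10.33]. Examples are smooth functions, convex functions, and finite maxima of these. We write $\partial g(x)\subset T_x^*M$ for the subdifferential.

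**Definition 2.2.** A closed set $C\subset M$ is a *regular domain* if each boundary point has a neighborhood $U$ with a weakly convex function $g$ such that $C\cap U=\{g\le0\}$ and $0\notin\partial g(y)$ for all $y\in U$.

Convex sets with interior are regular domains. So are the sets $\{g_1\le 0,\dots,g_m\le0\}$ with smooth $g_i$ satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). Regular equality constraints can be absorbed into $M$.

**Proposition 2.3.** *Let $C\subset M$ be compact and equal to the closure of its interior. Then $C$ is $R$-convex for some smooth retraction $R$ if and only if it is a regular domain.*

So $R$-convexity of the feasible set alone amounts to a constraint qualification. Proposition 2.3 is proved in Appendix A.

## 3 Convexifiable Problems on Manifolds

In this section, (1) $C\subset M$ is a nonempty, compact, connected regular domain; (2) $f:M\to\mathbb R$ is weakly convex; (3) $N_C(x)\subset T_x^*M$ is the polar of the tangent cone of $C$ at $x$.

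### 3.1 Stationary points and convexifying charts

A point $x\in C$ is *stationary* if $0\in\partial f(x)+N_C(x)$. For differentiable $f$, this agrees with [22, Definition 3.5].

**Definition 3.1.** A chart $\psi:\Omega\to M$ with $\Omega$ convex is *convexifying* if $K=\psi^{-1}(C)$ is convex and $f\circ\psi$ is convex on $K$. The problem $(f,C)$ is *convexifiable* if some convexifying chart has $C\subset\psi(\Omega)$. It is *strongly convexifiable* if, in addition, $f\circ\psi$ can be made strongly convex on $K$.

**Theorem 3.2 (Local-to-global principle).** *Suppose that the stationary points are covered by finitely many convexifying charts with pairwise disjoint images. Then $(f,C)$ is convexifiable.*

The hypothesis says nothing about the curvature of $f$ or $\partial C$ away from the stationary points, and it allows a continuum of minimizers.

### 3.2 A matrix second-order condition

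We work in a chart. Given a point $x$, a covector $a$ and a symmetric bilinear form $H$, put
$$q(y)=a(y-x)+\tfrac12H(y-x,y-x).$$

**Definition 3.3.** Let $v\ne0$ and $\kappa=H(v,v)$.

1. $(a,v,\kappa)$ is an *objective triple* at $x\in\operatorname{int}C$ if $f(y)=f(x)+q(y)+o(|y-x|^2)$.
2. $(a,v,\kappa)$ is a *boundary triple* at $x\in\partial C$ if $a\neq0$, $a(v)=0$, and for every $\varepsilon>0$ the following inclusions hold near $x$:
$$\{q\le-\varepsilon|y-x|^2\}\subset C\subset\{q\le\varepsilon|y-x|^2\}.$$
3. A *limit triple* at $x^*$ is a limit of triples of one type at points $x_k\to x^*$. We require $v\ne0$ in the limit, and also $a\neq0$ for the boundary type.

Thus $\kappa$ is a second derivative of $f$ or a normal curvature of $\partial C$. Under a $C^2$ change of coordinates $x=\phi(z)$, with $v=D\phi(z)h$, the chain rule transforms triples and limit triples by
$$(a,v,\kappa)\longmapsto\big(a\circ D\phi(z),\ h,\ \kappa+a(D^2\phi(z)(h,h))\big).\tag{3.1}$$

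**Definition 3.4.** A nonempty finite family of limit triples $(a_j,v_j,\kappa_j)$ at $x^*$ is *balanced* if
$$\sum_j a_j\otimes v_j\otimes v_j=0.$$
Its *value* is $\sum_j\kappa_j$. The *matrix second-order condition* holds at $x^*$ if every balanced family has positive value.

The correction terms in (3.1) cancel over a balanced family. Hence the value and the condition are independent of the chart.

### 3.3 Characterization results

**Theorem 3.5.** *The following statements are equivalent.*

1. *(Retraction convexity.) There are a smooth retraction $R$ and $\mu>0$ such that $C$ is $R$-convex and $t\mapsto f(R_x(tv))-\mu t^2/2$ is convex near $0$, for all $x\in\operatorname{int}C$ and unit $v\in T_xM$.*
2. *(Geodesic convexity.) There are a complete Riemannian metric on $M$ and $\mu>0$ such that any two points of $C$ are joined by a minimizing geodesic lying in $C$, and $f$ is $\mu$-strongly convex along unit-speed geodesics in $C$.*
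3. *(Hidden convexity.) $(f,C)$ is strongly convexifiable.*
4. *(Stable hidden convexity.) $(f+u,C)$ is convexifiable for every smooth $u$ with sufficiently small $C^2$ norm on $C$.*
5. *There is exactly one stationary point, and the matrix second-order condition holds there.*

*When these hold, $R$ can be chosen so that each $R_x$ maps $C_x$ bijectively onto $C$ and $f\circ R_x$ is strongly convex on $C_x$. If $M=\mathbb R^n$, the chart in (3) can be chosen to be the restriction of a polynomial map.*

**Remark 3.6.**

1. For a fixed $C$, the theorem identifies the interior of the class of convexifiable objectives under smooth $C^2$-small perturbations. This interior is dense in the class, since one can add $\varepsilon|z|^2$ in a convexifying chart.
2. Let $f$ be differentiable and take the retraction constructed in the proof. Then Algorithm 1 of [22] is the Euclidean scaled gradient projection method applied to a strongly convex program.
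3. Each of the five statements forces $C$ to be homeomorphic to a ball. So none can hold on a feasible set with a Stiefel factor of positive dimension, such as the one used for weighted low-rank approximation in [22].

Without strong convexity, (2) no longer implies (3), even when the minimizer is unique.

**Proposition 3.7.** *Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\ell_i=\langle e_i,\cdot\rangle$. On the hyperbolic plane, modeled as $\{(x,\sqrt{1+|x|^2}):x\in\mathbb R^2\}$, the function $f=\max_i\operatorname{arsinh}\ell_i(x)$ is geodesically convex and has the unique minimizer $x=0$. It is not convex in any smooth chart around $0$.*

The results of this section are proved in Appendix B.

## 4 Application: Nonlinear Programs

In this section, (1) $g_0=f$ and $g_1,\dots,g_m$ are smooth; (2) $C=\{g_1\le0,\dots,g_m\le0\}$ is nonempty, compact and connected; (3) MFCQ holds on $C$, that is, at each feasible point some vector $w$ satisfies $dg_i(w)<0$ for all active $i$. The stationary points are then the KKT points.

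### 4.1 Formulation

Fix a KKT point $x^*$ and a chart around it. Let $a_i$ and $H_i$ be the gradient and Hessian of $g_i$ at $x^*$. Let $I$ be an inclusion-minimal set of active constraints that describes $C$ near $x^*$, and put $I_0=I\cup\{0\}$.

**Definition 4.1.** A *matrix multiplier* is a family $(X_i)_{i\in I_0}$ of positive semidefinite $n\times n$ matrices with
$$X_0\ne0,\qquad X_ia_i=0\quad(i\in I),\qquad\sum_{i\in I_0}a_i\otimes X_i=0.$$
Its *value* is $\sum_{i\in I_0}\operatorname{tr}(H_iX_i)$.

**Proposition 4.2.** *The following statements are equivalent.*

1. *The matrix second-order condition holds at $x^*$.*
2. *Every matrix multiplier has positive value.*
3. *There are symmetric matrices $Q_1,\dots,Q_n$ such that $H_i+\sum_k(a_i)_kQ_k$ is positive definite on $\mathbb R^n$ for $i=0$, and on $a_i^\perp$ for $i\in I$.*

*If some matrix multiplier has negative value, then no chart around $x^*$ is convexifying.*

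By Theorem 3.5, the program is strongly convexifiable if and only if it has one KKT point and the linear matrix inequality (3) is feasible there. For polynomial programs on $\mathbb R^n$ with rational coefficients, this is a first-order statement over the reals. So strong convexifiability is decidable, by Tarski's theorem.

Let $\mathcal L=\{\lambda\in\mathbb R_+^I: a_0+\sum_i\lambda_ia_i=0\}$ be the polytope of ordinary Lagrange multipliers. Kojima's condition for strong stability of a minimizer [11] reads
$$H_0+\sum_{i\in I}\lambda_iH_i\ \text{ is positive definite on }\ \bigcap_{\lambda_i>0}a_i^\perp,\quad\text{for every }\lambda\in\mathcal L.\tag{4.1}$$
If the active gradients are linearly independent, this is the strong second-order sufficient condition [15].

**Corollary 4.3.** *The matrix second-order condition implies (4.1), and the converse holds if $\mathcal L$ is a simplex. In particular, suppose that the active gradients at a global minimizer are linearly independent. Then the program is strongly convexifiable if and only if this minimizer is the only KKT point and satisfies the strong second-order sufficient condition.*

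Linear independence and (4.1) hold at the minimizers of generic programs [19]. For such programs, the absence of spurious KKT points is therefore equivalent to hidden strong convexity.

### 4.2 A quadratic program that cannot be convexified

Let $e_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$ for $i=1,\dots,5$. Consider the following problem on a pentagonal pyramid in $\mathbb R^2\times\mathbb R$:
$$\min\ t-|y|^2\quad\text{subject to}\quad\langle e_i,y\rangle\le t\le\tfrac14,\qquad i=1,\dots,5.\tag{4.2}$$

**Proposition 4.4.** *The origin is the only KKT point of (4.2). It is a sharp minimizer and satisfies (4.1). Nevertheless, no chart around it is convexifying. All of this remains true after any sufficiently $C^2$-small smooth perturbation of the objective.*

The results of this section are proved in Appendix C.

## 5 Conclusion and Final Remarks

For strongly convex problems, the freedom to choose a retraction, a metric or global coordinates leads to one and the same class. Membership is decided by the number of stationary points and by second-order data at the minimizer. Matrix multipliers are the only obstruction beyond spurious stationary points, and Proposition 4.4 shows that this obstruction cannot be removed by perturbing the objective.

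**Limitations.** Our charts and retractions are smooth. The obstruction in Proposition 4.4 also applies to $C^2$ charts, but we make no claim about the $C^1$ retractions permitted in [22] or the Lipschitz maps permitted in [4]. For problems that are convex but not strongly convex, Theorem 3.2 reduces convexifiability to a neighborhood of the solution set, and we do not solve that local problem. Finally, the construction gives no useful bound on the distortion of the chart, so we claim no complexity estimates.

## A Preliminary Lemmas and Proof of Proposition 2.3

We use three standard facts. In the first two, $u$ is weakly convex.

- **(F1)** The sets $\partial u(x)$ are nonempty, compact and convex. The map $\partial u$ is locally bounded with closed graph, and $u'(x;w)=\max_{a\in\partial u(x)}a(w)$ [16].
- **(F2)** The function $u$ has a second-order Taylor expansion almost everywhere [1]. On a convex open set, $u-\frac\mu2|\cdot|^2$ is convex if and only if the Hessian of $u$ is at least $\mu I$ wherever it exists. This holds because the singular part of the distributional Hessian is nonnegative.
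- **(F3)** A closed, connected, locally convex subset of $\mathbb R^n$ is convex (Tietze–Nakajima; see [20]).

**Lemma A.1.** *Let $C$ be a regular domain. In any chart, after a rotation, $C$ has the form $\{(y,t):t\ge\sigma(y)\}$ near a given boundary point, with $\sigma$ weakly convex. Moreover:*

1. *$C$ is locally connected and is the closure of its interior.*
2. *For $x\in\partial C$, some vector $w$ has $a(w)>0$ for all nonzero $a\in N_C(x)$. For any such $w$, a smooth curve leaving $x$ with velocity $-w$ immediately enters $\operatorname{int}C$.*
3. *The pairs $(x,a)$ with $x\in\partial C$, $a\in N_C(x)$ and $|a|=1$ form a closed set.*
4. *Locally there is $\rho$ such that $a(x'-x)\le\frac\rho2|a||x'-x|^2$ for $x,x'\in C$ and $a\in N_C(x)$.*

*Proof.* Take $g$ as in Definition 2.2. By separation and (F1), we can choose the $t$-axis so that $a(\partial_t)\le-c<0$ for all subgradients $a$ of $g$ near the given point. Then $\{g\le0\}$ is locally the epigraph of a Lipschitz function $\sigma$.

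Let $g+\frac{\rho_0}2|\cdot|^2$ be convex, and let $p,p'$ lie on the graph of $\sigma$. For $s\in[0,1]$,
$$g((1-s)p+sp')\le\tfrac{\rho_0}2s(1-s)|p-p'|^2.$$
Raising this point by $\frac{\rho_0}{2c}s(1-s)|p-p'|^2$ puts it in $C$. Since $\sigma$ is Lipschitz, it follows that $\sigma$ is weakly convex. Hence
$$N_C(y,\sigma(y))=\{s(b,-1):s\ge0,\ b\in\partial\sigma(y)\}.$$
Statements (1)–(4) follow from this formula, (F1), and the subgradient inequality for $\sigma$. ∎

The covector of an objective triple at $x$ lies in $\partial f(x)$, and that of a boundary triple lies in $N_C(x)$. We call a triple *normalized* if $|v|=1$ and, for the boundary type, $|a|=1$.

**Lemma A.2.** *In any chart, the following hold.*

1. *Over a compact set of base points, normalized triples have $a$ bounded and $\kappa$ bounded below.*
2. *$C$ is locally convex in an open set if and only if all boundary triples there have $\kappa\ge0$.*
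3. *On a convex open subset of $C$, the function $f-\frac\mu2|\cdot|^2$ is convex if and only if all objective triples there have $\kappa\ge\mu|v|^2$.*

*Proof.* The claims about objective triples follow from weak convexity, (F1) and (F2).

Let $(a,v,\kappa)$ be a boundary triple at $x$. Choose $w$ with $a(w)=1$, let $\varepsilon>0$, and put
$$x'=x+tv-\tfrac{t^2}2(\kappa+\varepsilon)w.$$
Then $q(x')=-\varepsilon t^2/2+O(t^3)$, so $x'\in C$ for small $t$. Lemma A.1(4) gives $\kappa\ge-\rho|a||v|^2$, which proves (1). If $C$ is convex near $x$, we may take $\rho=0$.

Conversely, wherever $\sigma$ has a second-order expansion, the covector $(d\sigma,-1)$ and the vector $(h,d\sigma(h))$ form a boundary triple with $\kappa=D^2\sigma(h,h)$. If all these are nonnegative, then $\sigma$ is convex by (F2). ∎

**Lemma A.3.** *Let $C_x\ni0_x$ be closed convex sets whose union is closed in $TM$. Suppose that whenever $x_k\to x$ in $C$, each $v$ in a dense subset of $C_x$ is a limit of vectors $v_k\in C_{x_k}$. Then Definition 2.1(2) holds.*

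*Proof.* Let $(x_k,u_k)\to(x,u)$. The projections of $u_k$ onto $C_{x_k}$ are bounded. Each limit point $w$ of these projections lies in $C_x$. It satisfies $\|u-w\|\le\|u-v\|$ for a dense set of $v\in C_x$, so it is the projection of $u$. ∎

*Proof of Proposition 2.3.* Suppose that $C$ is $R$-convex. The map $R_x$ is a diffeomorphism near $0_x$, so Definition 2.1(1) gives
$$R_x^{-1}(C)=C_x\quad\text{near }0_x.\tag{A.1}$$
The set $C_x$ has an interior point, because $C$ is the closure of its interior. The gauge of $C_x$ about that point, minus $1$, is a function $g$ as in Definition 2.2.

Conversely, let $C$ be a regular domain. Let $\exp$ and $|\cdot|$ come from an auxiliary complete metric. By Lemma A.1(2)–(3) and a partition of unity, there is a smooth vector field $W$ with $a(W(x))\ge2|a|$ for all $x\in\partial C$ and $a\in N_C(x)$.

By compactness, Lemma A.2(1) and (3.1), there are $\delta_0,\rho>0$ with the following property. For every $x\in C$, in the chart $\exp_x$ on the ball of radius $\delta_0$, all boundary triples satisfy
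$$\kappa\ge-\rho|a||v|^2\qquad\text{and}\qquad a(W(x))\ge|a|.$$
Define the smooth retraction
$$R_x(u)=\exp_x\big(u+2\rho|u|^2W(x)\big).$$
There is $\delta_1>0$, independent of $x\in C$, such that on $\{|u|<2\delta_1\}$ the map $R_x$ is a chart with image in the above normal ball, and $|v|\le2|h|$ in (3.1). In this chart, boundary triples have last entry
$$\kappa+4\rho|h|^2a(W(x))\ge\rho|a|\,(4|h|^2-|v|^2)\ge0.$$
By Lemma A.2(2), the compact set $A_x=\{|u|\le\delta_1:R_x(u)\in C\}$ is locally convex. By (F3), its component containing $0_x$ is convex.

A compact, locally connected metric space is uniformly locally connected. So there is $\delta\in(0,\delta_1)$, independent of $x$, such that
$$C_x=\{|u|\le\delta:R_x(u)\in C\}$$
lies in that component. Hence $C_x$ is convex, and Definition 2.1(1) holds.

The union of the $C_x$ is closed. If $x_k\to x$ and $u\in C_x$ has $|u|<\delta$, then the vectors $R_{x_k}^{-1}(R_x(u))$ eventually lie in $C_{x_k}$ and tend to $u$. Such $u$ are dense in $C_x$, so Lemma A.3 applies. ∎

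## B Proofs of Results in Section 3

The assumptions of Section 3 are in force. We call a convexifying chart *positive* if there is $\mu>0$ such that all normalized triples in it have $\kappa\ge\mu$. In a positive chart, $f$ is strongly convex on $C$, by Lemma A.2(3) and continuity.

### B.1 The local-to-global principle

We prove Theorem 3.2 with the following addition: *if the given charts are positive, then so is the global chart.*

For $x\in C$, let $\mathcal D(x)$ be the union of $\partial f(x)$ and the unit elements of $N_C(x)$. By (F1) and Lemma A.1(3), the graph of $\mathcal D$ over $C$ is compact. Call $w\in T_xM$ *ascending* if $a(w)>0$ for all $a\in\mathcal D(x)$. This condition is open in $(x,w)$ and convex in $w$.

By Lemma A.1(2), a point $x$ is stationary exactly when $0\in\operatorname{conv}\mathcal D(x)$, that is, when it has no ascending vector. Hence the stationary set $S$ is compact. It contains every local minimizer, so it is nonempty. In a convexifying chart, the stationary points are exactly the minimizers of $f$ on $K$.

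**Step 1: a radial field in each chart.** Let $\psi_j:\Omega_j\to M$ be the given charts, and discard those that miss $S$. Work in the coordinates of $\psi_j$, and write $K_j=\psi_j^{-1}(C)$.

The set $S_j=\psi_j^{-1}(S)$ is compact, because the images of the charts are disjoint. It is convex, being the set of minimizers of $f$ on $K_j$. Choose a compact convex set $B_j\subset\Omega_j$ whose boundary is smooth with positive curvature and whose interior contains $S_j$ [17, Section 3.4].

The compact set $K_j\cap\partial B_j$ misses $S_j$. So some point of $\operatorname{int}K_j\cap\operatorname{int}B_j$, close to $S_j$, has a smaller value of $f$ than every point of $K_j\cap\partial B_j$. Translate this point to the origin. Fix $\eta>0$ with $(1+3\eta)B_j\subset\Omega_j$ for all $j$.

Since $0\in\operatorname{int}K_j$, we have $a(z)>0$ for every $z\in K_j$ and nonzero $a\in N_C(z)$. If $z\in K_j\setminus\operatorname{int}B_j$, then convexity gives $f(z)>f(0)$. Hence $f'(z;-z)<0$, and so $a(z)>0$ for all $a\in\partial f(z)$. Thus the Euler field $z\mapsto z$ is ascending on $K_j\setminus\operatorname{int}B_j$.

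**Step 2: a global star-shaped chart.** By a partition of unity, there is a compactly supported smooth vector field $Y$ on $M$ that

- equals the Euler field on each $(1+2\eta)B_j$, and
- is ascending on the compact set $C'=C\setminus\bigcup_j\operatorname{int}B_j$.

Let $\Phi_t$ be its flow. At every point of $\partial C$, the field $Y$ is positive on the nonzero elements of $N_C$. So $\Phi_{-t}(C)\subset C$ for $t\ge0$, by Lemma A.1(2).

On $C'$, the derivative $f'(x;-Y)$ is bounded above by a negative constant. Since $f$ is bounded on $C$, every backward trajectory from $C$ enters some $\operatorname{int}B_j$. It then converges to the origin of that chart. The open sets $U_j=\bigcup_t\Phi_t(\operatorname{int}B_j)$ are therefore disjoint and cover $C$, and each of them meets $C$. As $C$ is connected, there is only one chart, and we drop the index $j$.

Define
$$E(z)=\Phi_t(\psi(e^{-t}z))\quad\text{for any }t\text{ with }e^{-t}z\in B.$$
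This is a well-defined diffeomorphism from $\mathbb R^n$ onto $U\supset C$. It agrees with $\psi$ on $(1+2\eta)B$ and carries the Euler field to $Y$. From now on we use the chart $E$, so that $C$ is a compact subset of $\mathbb R^n$.

Let $\gamma$ be the gauge of $B$. It is convex and smooth away from $0$, and $D^2\gamma_z$ is positive definite on $\ker d\gamma_z$. Choose $T>1$ and $r_0$ with $C\subset TB\subset\{|z|\le r_0\}$. Scale all boundary triples so that $|a|=1$. By Lemma A.2 and compactness, there are $c,L,\rho>0$ such that every triple at a point $x$ satisfies
$$\kappa\ge0\qquad\text{if }\gamma(x)<1+2\eta,\tag{B.1}$$
$$|a|\le L,\quad a(x)\ge cT,\quad\kappa\ge-\rho|v|^2\qquad\text{if }\gamma(x)\ge1.\tag{B.2}$$

**Step 3: a radial compression.** For a vector $h$ at $z\neq0$, write $\ell=d\gamma_z(h)$. By compactness and the definiteness of $D^2\gamma_z$ on $\ker d\gamma_z$, there are $\delta>0$ and $\Lambda\ge2\rho r_0^2/c$ such that
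$$c\big(D^2\gamma_z(h,h)+\Lambda\ell^2\big)-2L|\ell||h|\ge\delta|h|^2\qquad\text{for }1\le\gamma(z)\le T.\tag{B.3}$$

Let $b(s)=0$ for $s\le0$, and $b(s)=c_0\int_0^se^{-1/\tau}\,d\tau$ for $s>0$, with $c_0$ chosen so that $b(1)=1$. Then $b$ is smooth and $b''\ge b'$ on $(0,1)$. For $0<\varepsilon\le\min\{\eta,1/\Lambda\}$ and $0\le r<1+\varepsilon$, put
$$u(r)=b\Big(\frac{r-1}\varepsilon\Big),\qquad\theta(r)=1-\frac1\Lambda\log(1-u(r)).$$
The function $\theta$ equals $1$ on $[0,1]$ and increases to infinity on $(1,1+\varepsilon)$. Since $u''\ge\Lambda u'$, we get
$$\theta''=\frac{u''}{\Lambda(1-u)}+\Lambda\theta'^2\ge\Lambda(\theta'+\theta'^2).\tag{B.4}$$
If $r\theta(r)\ge1+2\eta$, then $\theta(r)-1\ge\eta/(1+\eta)$. Convexity of $\theta$ then gives $\theta'(r)\ge\eta/((1+\eta)\varepsilon)$. None of the earlier constants depends on $\varepsilon$, so we may fix $\varepsilon$ small enough that
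$$\delta\,\theta'(r)\ge2\rho T^2+1\qquad\text{whenever }r\theta(r)\ge1+2\eta.\tag{B.5}$$

The map
$$\Psi(z)=\theta(\gamma(z))\,z$$
is a diffeomorphism from the convex open set $\{\gamma<1+\varepsilon\}$ onto $\mathbb R^n$. It is the identity on $B$. We show that $E\circ\Psi$ is convexifying.

Take a triple $(a,v,\kappa)$ at $x=\Psi(z)\in C$, and let $\tilde\kappa$ be its last entry in the new chart. If $\gamma(z)\le1$, then $\tilde\kappa=\kappa\ge0$. Suppose that $\gamma(z)>1$. Then $\theta\le T$ and $\gamma(z)\le T$, and $a(z)=a(x)/\theta\ge c$. Formula (3.1) gives
$$v=\theta h+\theta'\ell z,\qquad\tilde\kappa=\kappa+2\theta'\ell\,a(h)+\big(\theta''\ell^2+\theta'D^2\gamma_z(h,h)\big)a(z).$$
The coefficient of $a(z)$ is nonnegative. So (B.2)–(B.4) yield
$$\tilde\kappa\ge\kappa+\delta\theta'|h|^2+2\rho r_0^2\theta'^2\ell^2.$$

If $\gamma(x)<1+2\eta$, then $\tilde\kappa\ge\kappa\ge0$ by (B.1). Otherwise,
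$$\kappa\ge-\rho|v|^2\ge-2\rho T^2|h|^2-2\rho r_0^2\theta'^2\ell^2,$$
and (B.5) gives $\tilde\kappa\ge|h|^2$.

Thus all triples in the new chart have $\tilde\kappa\ge0$. The set $K=\Psi^{-1}(C)$ is compact and connected, so it is convex by Lemma A.2(2) and (F3). By Lemma A.2(3), the objective is convex on $\operatorname{int}K$, hence on $K$.

If the original chart is positive, then (B.1) improves to $\kappa\ge\mu|v|^2$. The derivative $D\Psi$ and its inverse are bounded on $K$, so the same two cases show that the new chart is positive. ∎

### B.2 The local criterion

**Lemma B.1.** *Every balanced family contains an objective triple. If some chart around $x^*$ is convexifying, then every balanced family at $x^*$ has nonnegative value.*

*Proof.* Suppose that a balanced family has only boundary triples. Their covectors are nonzero elements of $N_C(x^*)$, by Lemma A.1(3). Take $w$ as in Lemma A.1(2). Then $\sum_ja_j(w)\,v_j\otimes v_j=0$ with all $a_j(w)>0$, which is impossible.

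In a convexifying chart, all limit triples have $\kappa\ge0$ by Lemma A.2. The value does not depend on the chart. ∎

**Lemma B.2.** *Let $\mathcal T$ be a closed set of triples $(a,v,\kappa)$ with $|v|=1$, $a$ bounded, and $\kappa\ge-\rho$ for some $\rho>0$. Suppose that every finite convex combination with $\sum_j\mu_ja_j\otimes v_j\otimes v_j=0$ has $\sum_j\mu_j\kappa_j>0$. Then there are $\delta>0$ and a symmetric bilinear map $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that $\kappa+a(Q(v,v))\ge\delta$ on $\mathcal T$.*

*Proof.* Let $A=\{(a\otimes v\otimes v,s):(a,v,\kappa)\in\mathcal T,\ s\ge\kappa\}$. We claim that $\operatorname{conv}A$ is closed.

By Carathéodory's theorem, it suffices to consider a convergent sequence of convex combinations with a fixed number of terms. Pass to a subsequence along which the weights, covectors and vectors converge. A term with positive limiting weight has bounded $s$, so it subconverges in $A$. A term whose weight tends to zero contributes nothing to the tensor in the limit, and its contribution to the last coordinate has nonnegative lower limit. Hence the limit lies in $\operatorname{conv}A$.

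By hypothesis, $(0,0)\notin\operatorname{conv}A$. Strict separation gives $Q$, $\beta$ and $\delta>0$ with $a(Q(v,v))+\beta s\ge2\delta$ on $A$. Necessarily $\beta\ge0$. Replacing $\beta$ by $\beta+\delta/\rho>0$ keeps the left side at least $\delta$. Now divide by $\beta+\delta/\rho$. ∎

**Lemma B.3.** *If the matrix second-order condition holds at $x^*$, then there is a positive chart around $x^*$.*

*Proof.* Take coordinates with $x^*=0$. The normalized limit triples form a closed set, and they obey the bounds of Lemma A.2(1). Weights can be absorbed by replacing $(a,v,\kappa)$ with $(a,\sqrt\mu\,v,\mu\kappa)$. So Lemma B.2 applies and provides $Q$ and $\delta$.

Pass to the chart $\phi(z)=z+\frac12Q(z,z)$. By (3.1), all normalized limit triples at $0$ now have $\kappa\ge\delta$. It follows that all normalized triples at points near $0$ have $\kappa\ge\delta/2$. Otherwise, Lemma A.2(1) would give a convergent sequence of them whose limit has $\kappa\le\delta/2$. By Lemma A.2, the restriction of $\phi$ to a small ball is a positive chart. ∎

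### B.3 Proof of Theorem 3.5

Consider the auxiliary statement

$(*)$ the matrix second-order condition holds at every stationary point.

**$(*)$ implies (3) and (5).** By Lemma B.3, each stationary point has a positive chart. It is the only stationary point in that chart, because $f$ is strongly convex there. Hence $S$ is finite, and we may shrink the charts until their images are disjoint. Section B.1 gives a positive chart whose image contains $C$. This proves (3) and the uniqueness in (5).

Clearly (5) implies $(*)$. It remains to show that each of (1), (2) and (4) follows from (3) and implies $(*)$.

**(1) implies $(*)$.** In a chart around $x^*$, write
$$R_x(tv)=x+tv+\tfrac{t^2}2Q_x(v,v)+O(t^3),$$
where $Q_x$ is symmetric bilinear and continuous in $x$. Triples at $x$ satisfy
$$\kappa+a(Q_x(v,v))\ge\begin{cases}\mu\|v\|_x^2&\text{for the objective type,}\\0&\text{for the boundary type.}\end{cases}\tag{B.6}$$
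The first inequality comes from expanding $f(R_x(tv))$. The second comes from (A.1), Lemma A.2(2) and (3.1).

Pass to limit triples and sum over a balanced family. The terms containing $Q_{x^*}$ cancel. By Lemma B.1 the family contains an objective triple, so its value is positive.

**(2) implies $(*)$.** Use the same argument with the exponential map and norm of the metric in (2). Only the boundary case of (B.6) needs a new proof.

Suppose it fails at $x\in\partial C$. Then $q(\exp_x(tv))\le-\varepsilon t^2$ for some $\varepsilon>0$ and all small $t$. Fix a small $t>0$. By Definition 3.3, both points $\exp_x(\pm tv)$ lie in $\operatorname{int}C$. Hence $\exp_{x'}(\pm tv)\in C$ for all $x'$ near $x$. The unique minimizing geodesic between these two points passes through $x'$, so $x'\in C$. This contradicts $x\in\partial C$.

**(4) implies $(*)$.** In a chart around $x^*$, take $u=-\varepsilon|y-x^*|^2$, cut off away from $x^*$, with $\varepsilon>0$ small. The limit triples of $f+u$ at $x^*$ are those of $f$, except that $\kappa$ is lowered by $2\varepsilon|v|^2$ for the objective type. By Lemma B.1, balanced families for $f+u$ have nonnegative value and contain an objective triple. So balanced families for $f$ have positive value.

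**(3) implies (4).** If $u$ is small, the Hessian of $u\circ\psi$ on the compact set $K$ is dominated by the modulus of strong convexity of $f\circ\psi$.

**(3) implies (1) and (2).** Choose a compact convex set $K'\subset\Omega$ with $K\subset\operatorname{int}K'$. Take a complete metric on $M$ that equals the push-forward of the Euclidean metric on $\psi(K')$. Multiply it by a smooth function that is at least $1$ everywhere and equals $1$ near $C$. Choose this function so large on a collar inside $\psi(K')$ that every path from $C$ to $M\setminus\psi(K')$ is longer than $\operatorname{diam}K$.

The geodesics in $C$ are then the images of segments in $K$, and they are minimizing. This proves (2).

Let $R$ be the exponential map of this metric. For $x=\psi(z)\in C$, put $C_x=D\psi(z)(K-z)$. Then
$$R_x\big(D\psi(z)(z'-z)\big)=\psi(z')\qquad\text{for }z'\in K.$$
So $R_x$ is a homeomorphism from $C_x$ onto $C$, and $f\circ R_x$ is strongly convex on $C_x$, uniformly in $x$. Lemma A.3 gives Definition 2.1(2). This proves (1) and the additional claim about $R$.

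**The polynomial chart.** Let $M=\mathbb R^n$, and let $\psi$ be the global positive chart obtained from $(*)$. Take $K'$ as above, and approximate $\psi$ in $C^2(K')$ by a polynomial map $P$. Then $\phi=\psi^{-1}\circ P$ is $C^2$-close to the identity on the convex set $K'$. Hence it maps $\operatorname{int}K'$ diffeomorphically onto an open set containing $K$.

By (3.1) and Lemma A.2(1), normalized triples in the chart $P|_{\operatorname{int}K'}$ still have $\kappa$ bounded below by a positive constant. The set $\phi^{-1}(K)$ is compact and connected. By Lemma A.2 and (F3), it is convex and $f\circ P$ is strongly convex on it. ∎

### B.4 Proof of Proposition 3.7

The function $\max\{0,\operatorname{arsinh}\ell_i\}$ is the hyperbolic distance to the half-plane $\{\ell_i\le0\}$, so it is geodesically convex. We have $\max_i\ell_i\ge0$, with equality only at $0$. Hence $f$ is the maximum of these three distances, and $0$ is its only minimizer.

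Suppose that $f\circ\psi$ is convex near $\psi^{-1}(0)$. After an affine change of coordinates, $\psi(0)=0$ and $D\psi(0)=I$. Put $F_i=\operatorname{arsinh}(\ell_i\circ\psi)$.

Let $x$ satisfy $\ell_i(x)>\ell_j(x)$ for both $j\ne i$. Then $f\circ\psi=F_i$ near $tx$ for small $t>0$, so $D^2F_i(tx)\succeq0$. Letting $t\to0$ shows that the three forms $D^2F_i(0)=\ell_i\circ D^2\psi(0)$ are positive semidefinite. Their sum is zero, so they all vanish. Now divide $D^2F_i(tx)$ by $t$ and let $t\to0$. With $G=D^3\psi(0)$, this gives
$$\ell_i(G(x,h,h))\ge\ell_i(x)\,\ell_i(h)^2\qquad\text{for all }h.$$

Let $\{i,j,k\}=\{1,2,3\}$. By continuity, the inequality holds for $x=-e_k$ and $h=e_j$, where its right side equals $1/8$. Add the inequalities for the two orderings of $(j,k)$. Since $G$ is symmetric and $e_j+e_k=-e_i$, we obtain
$$\ell_i(G(e_1,e_2,e_3))\ge\tfrac14.$$
Summing over $i$ gives $0\ge\frac34$, a contradiction. ∎

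## C Proofs of Results in Section 4

*Proof of Proposition 4.2.* Consider the triples
$$(a_i,v,H_i(v,v)),\qquad i\in I_0,\quad v\ne0,\quad v\in a_i^\perp\text{ if }i\in I.\tag{C.1}$$
We first show that these are limit triples at $x^*$. For $i=0$ this is clear.

Let $i\in I$. By minimality of $I$, there are points tending to $x^*$ at which $g_i>0$ and $g_j\le0$ for all $j\in I\setminus\{i\}$. Move each of them along a fixed MFCQ direction for $x^*$ until $g_i=0$. This gives points tending to $x^*$ at which $g_i=0$ and the other $g_j$ are negative. Near such a point, $C=\{g_i\le0\}$. So the gradient and Hessian of $g_i$ define boundary triples there, and these converge to the triples (C.1).

Writing each $X_i$ as a sum of matrices $vv^T$ turns a matrix multiplier into a balanced family of triples (C.1) with the same value. Hence (1) implies (2). Together with Lemma B.1, this also proves the last assertion.

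Conversely, a balanced family of triples (C.1) defines a matrix multiplier, with $X_0\neq0$ by Lemma B.1. So (2) implies (3), by Lemma B.2 applied to the triples (C.1) with $|v|=1$.

Assume (3). Center the coordinates at $x^*$ and pass to the chart $z+\frac12Q(z,z)$, where $Q$ has components $Q_k$. Near $0$, the Hessian of $f$ is positive definite, and the Hessian of each $g_i$ with $i\in I$ is positive definite on $\ker dg_i$. So each set $\{g_i\le0\}$ is convex near $0$, and hence so is $C$. All limit triples therefore have $\kappa\ge0$, with strict inequality for the objective type. Lemma B.1 gives (1). ∎

*Proof of Corollary 4.3.* For $\lambda\in\mathcal L$, put $\lambda_0=1$. If $v\ne0$ lies in the subspace in (4.1), then $X_i=\lambda_ivv^T$ is a matrix multiplier. So the matrix condition implies (4.1).

Conversely, assume (4.1), and let $\mathcal L$ be a simplex with vertices $\lambda^k$. By MFCQ, the linearly independent vectors $(\lambda_i^k)_{i\in I_0}$ generate the cone
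$$\Big\{\lambda\in\mathbb R_+^{I_0}:\sum_i\lambda_ia_i=0\Big\}.$$
Let $(X_i)$ be a matrix multiplier. For each $\xi\in\mathbb R^n$, the vector $(\xi^TX_i\xi)_{i\in I_0}$ lies in this cone. Its coordinates with respect to the generators are nonnegative and quadratic in $\xi$. Hence
$$X_i=\sum_k\lambda_i^kZ_k\qquad\text{with }Z_k\succeq0.$$
For $i\in I$ with $\lambda_i^k>0$, the equation $X_ia_i=0$ forces $Z_ka_i=0$. Also $\sum_kZ_k=X_0\ne0$. By (4.1), the value
$$\sum_k\operatorname{tr}\Big(\Big(\sum_{i\in I_0}\lambda_i^kH_i\Big)Z_k\Big)$$
is positive.

If the active gradients are independent, then $I$ consists of all active constraints and $\mathcal L$ is a point. The last statement now follows from Theorem 3.5. ∎

*Proof of Proposition 4.4.* On $C$ we have $|y|\cos(\pi/5)\le t\le\frac14$. So the radial derivative of the objective satisfies
$$t-2|y|^2\ge t\Big(1-\frac1{2\cos^2(\pi/5)}\Big)\ge\frac t5.$$
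Since $t$ is comparable to $|(y,t)|$ on $C$, the origin is a sharp minimizer and the only KKT point. This estimate survives small perturbations, with a smaller constant.

At the origin, $I=\{1,\dots,5\}$, $a_0=(0,0,1)$ and $a_i=(e_i,-1)$. The vector $-a_0$ does not lie in the span of any two of the $a_i$, and this property is stable under small changes of $a_0$. So every ordinary multiplier has at least three positive entries. Any three of the $a_i$ are linearly independent. Hence (4.1) holds vacuously, also after perturbation.

Let $e_i^\perp$ be the rotation of $e_i$ by a right angle, and put
$$v_i=(e_i^\perp,0),\qquad X_i=v_iv_i^T,\qquad X_0=\sum_{i=1}^5X_i.$$
Then $X_ia_i=0$, and the $t$-component of $\sum_{i\in I_0}a_i\otimes X_i$ is $X_0-\sum_{i=1}^5 X_i=0$. The $y$-components are sums over the angles $2\pi i/5$ of trigonometric polynomials with frequencies $1$ and $3$, so they vanish too. Thus $(X_i)$ is a matrix multiplier. Its value is $\operatorname{tr}(H_0X_0)=-10$. By Proposition 4.2, no chart around the origin is convexifying.

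Now perturb the objective. Let $a_0'$ be its gradient at the origin, and let $\Pi=\ker a_0'$. Choose unit vectors $v_i'\in\Pi\cap\ker a_i$ close to $v_i$. The restriction $a_i|_\Pi$ is a nonzero multiple of the rotation of $v_i'$ in the plane $\Pi$. So the five tensors $a_i|_\Pi\otimes v_i'\otimes v_i'$ correspond to nonzero multiples of the cubes $(v_i')^{\otimes3}$.

These cubes lie in the four-dimensional space of binary cubics, and any four of them are independent. So the five tensors satisfy exactly one linear relation, up to scale, and it depends continuously on $a_0'$. Its coefficients $\mu_i$ can therefore be taken close to $1$.

Choose $w$ close to $(0,0,1)$ with $a_0'(w)=1$, and put
$$X_i'=\mu_iv_i'v_i'^T,\qquad X_0'=-\sum_{i=1}^5a_i(w)X_i'.$$
These matrices are positive semidefinite. The tensor $a_0'\otimes X_0'+\sum_{i=1}^5 a_i\otimes X_i'$ vanishes when its first factor is evaluated on $\Pi$ or on $w$, so it is zero. Hence $(X_i')$ is a matrix multiplier for the perturbed problem. Its value is close to $-10$, and Proposition 4.2 applies again. ∎
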